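# Identical nondegenerate oscillators sharing one diffusing transmitter approximate every smooth flow by placement alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Serotonin is released into a shared extracellular space, where the influence of one neuron on another is set by distance rather than by a synaptic weight. We ask which collective dynamics this kind of coupling rules out. We study the full compartmental-reaction diffusion system in two or three dimensions, with one diffusing species and positive bulk degradation. Suppose that one finite unit (a cell, a fiber, or a cluster of cells) has a linearly stable oscillation whose transmitter level and phase response both have a nonzero mean and a nonzero first harmonic. We prove that every smooth vector field on a closed manifold is then approximated in $C^1$, after a slowing of time, on an attracting invariant manifold of a finite arrangement of copies of that unit. Only the number and placement of the copies depend on the target. We verify the hypotheses for the serotonin model of Pelz, Janušonis and Handy, at its published kinetic and diffusion parameters, when firing is generated by a pacemaker with weak serotonin feedback. The arrangements are sparse and finely tuned, and we do not claim that they occur at physiological spacing.

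## 1 Introduction

Serotonergic neurons release their transmitter from varicosities, small swellings along their axons. The molecules can diffuse through the extracellular space and act on any cell that they reach. This *volume transmission* looks far less flexible than *wired transmission*. A wired network has a separate weight, of either sign, for each ordered pair of neurons. A diffusing signal carries no address, travels equally well in both directions, and couples $N$ cells through only $O(N)$ geometric parameters. It is natural to expect that such a system has a smaller dynamical repertoire.

Pelz, Janušonis and Handy [1] recently described extracellular serotonin by a compartmental-reaction diffusion (CRD) system, in which well-mixed varicosity neighborhoods exchange serotonin with a diffusion field. Their firing times are prescribed. They raise the possibility that the two transmission modes support different kinds of computation, propose letting serotonin act back on the neurons, and name spatiotemporal pattern formation as a long-term goal. These suggestions lead to one question: once the loop is closed, which patterns can the arrangement of the release sites produce?

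CRD systems with active cells have been studied by matched asymptotics, linear stability analysis and simulation [2, 3], following an idea of Kuramoto [4]. That work has found quorum sensing, synchronization and mixed-mode oscillations for particular kinetics and arrangements. A separate literature embeds prescribed vector fields in the invariant manifolds of larger systems. This method goes back to Poláčik. Dancer and Poláčik [5] choose the domain and the nonlinearity of a parabolic equation, and Vakulenko [6] chooses the coefficients of reaction–diffusion systems and the weights of neural and oscillator networks. For identical cells on a graph, Nijholt, Pereira, Queiroz and Turaev [7] obtain chaos by choosing the coupling. Chaos also occurs in Kuramoto networks [8], and a designed external input can impose an arbitrary connectivity on oscillators that share a medium [9]. In each case the designer controls the kinetics, the couplings or an input.

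Here none of these is available. We fix the unit and the medium once, and we choose only where to put the copies. Our main result is that a single nondegenerate stable oscillation already forces the system to approximate every smooth flow on a closed manifold. To our knowledge, even the existence of chaos had not been proved for these CRD systems.

The proof has to overcome three difficulties. First, the strength and the phase lag of an interaction are tied to the same distance, and they are equal in the two directions. We show that such interactions on a planar grid can still carry one-way signals and evaluate polynomials. Second, the mean concentration decays more slowly in space than its oscillating part, so it detunes the cells by exponentially more than the coupling that we want to use. We cancel the detuning by grouping the cells in pairs and adjusting the gap within each pair. Third, the useful coupling is smaller than the error of the classical phase reduction [10]. We therefore derive a reduction with a *relative* error bound.

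Section 2 introduces the model and the hypotheses. Section 3 states and proves the main theorem. Section 4 applies it to serotonergic neurons and compares spike timing with firing-rate feedback. Section 5 discusses the scope of the result, and Appendix A contains the proof of the phase reduction.

## 2 Model setup

### 2.1 Units and arrangements

Let $d\in\{2,3\}$. A *unit* consists of disjoint closed balls $B_1,\dots,B_J\subset\mathbb R^d$, its compartments, and a state $w\in\mathbb R^m$ with smooth kinetics $f$. The first $J$ components $u_1,\dots,u_J$ of $w$ are the amounts of transmitter in the compartments. The others are internal variables and may be angles. A unit can thus be a single cell, a fiber whose varicosities share a firing phase, or a cluster of separate cells.

An *arrangement* consists of $N$ disjoint copies of the unit, placed by maps $x\mapsto x_j+\varsigma_jx$ with $\varsigma_j=\pm1$. The sign is irrelevant for a single cell centered at the origin. With the diffusivity scaled to one, the equations are

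$$
\begin{aligned}
\partial_tU&=\Delta U-\sigma U &&\text{outside the compartments},\\
\partial_nU&=\kappa\,(U-c\,u_{ji}) &&\text{on }\partial B_{ji},\\
\dot w_j&=f(w_j)+\sum_{i=1}^J\mathbf e_i\int_{\partial B_{ji}}\partial_nU\,dS, && j=1,\dots,N.
\end{aligned}\tag{2.1}
$$

Here $\sigma,c>0$ and the normal points into the bulk. The permeability is $\kappa\in(0,\infty]$, where $\kappa=\infty$ means $U=cu_{ji}$ on the boundary. This is the PDE–ODE system of [1, 3], with $\kappa=d_1/\varepsilon$ and $c=d_2/d_1$. We do not assume that the compartments are small.

We write $W=(U,w)$ and $\dot W=-\mathcal AW+(0,f(w))$. The operator $\mathcal A$ is self-adjoint for the squared norm $\int U^2+c|w|^2$, with quadratic form

$$
\mathfrak a(W)=\int\big(|\nabla U|^2+\sigma U^2\big)+\kappa\sum\int_{\partial B_{ji}}(U-cu_{ji})^2 .\tag{2.2}
$$

For $\kappa=\infty$ the last term becomes a constraint. The system generates a smooth local semiflow on the form domain [11, Chapter 3].

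### 2.2 Standing hypotheses

**(H1)** A single unit has a periodic solution $W^0(\omega t)$, where $W^0=(U^0,w^0)$ has least period $2\pi$. The linearized period map has $1$ as an algebraically simple eigenvalue, and the rest of its spectrum lies in a disk about $0$ of radius less than $1$.

Let $\tau=\omega t$, and let $\langle\cdot,\cdot\rangle$ be the period average of the pairing $\int YU+z\cdot w$. Under (H1), the adjoint linearized equation has a unique periodic solution $Z=(Y,z)$ with $\langle Z,\partial_\tau W^0\rangle=1$. The component $z_i$, $i\le J$, is the phase response to transmitter added to compartment $i$. The function $Y$ solves the time-reversed bulk equation with $\partial_nY=\kappa(Y-z_i)$ on $\partial B_i$. We expand $U^0=\sum U_ne^{in\tau}$ and $Y=\sum Y_ne^{-in\tau}$, and we expand $u_i^0$ and $z_i$ in the same two ways.

**(H2)** For each $n\in\{0,1\}$, some $u_i^0$ and some $z_{i'}$, with $i,i'\le J$, have a nonzero $n$th Fourier coefficient.

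The field $U^0$ decays at least like $e^{-\sqrt\sigma|x|}$. From now on, the norms of $U$ carry the weight $e^{\gamma|x|}$ for a small fixed $\gamma\in(0,\sqrt\sigma)$. Conjugating by a smooth version of this weight, constant near the compartments, changes $\mathcal A$ by a first-order operator of size $O(\gamma)$. Hence (H1) remains true in the weighted space.

Finally, choose the time origin and an affine function $\ell$ so that $\ell(w^0(\tau))$ has a simple zero at $\tau=0$. The *return map* $\mathcal P$ of an arrangement sends a state with $\ell(w_1)=0$ to the state at the crossing that occurs about $T=2\pi/\omega$ later. For neurons, it samples the tissue at the spikes of the first one.

## 3 Main results

An invariant manifold is *normally attracting* if transverse perturbations decay exponentially, and faster than any tangential ones. Section 3.1 gives the precise definition.

**Theorem 3.1 (Realization by placement).** *Assume (H1) and (H2). Let $M\subset\mathbb R^q$ be a smooth compact submanifold without boundary, let $X$ be a smooth vector field on $M$, and let $\delta>0$. There are a number $N$, signs $\varsigma_j$, constants $\eta>0$ and $h\in(0,\delta)$, and a nonempty open set of positions $(x_1,\dots,x_N)$ for which the following holds. The return map of (2.1) has a normally attracting invariant $C^1$ manifold, parametrized diffeomorphically by $\xi\in M$, on which*

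$$
\mathcal P(\xi)=\xi+h\big(X(\xi)+E(\xi)\big),\qquad \|E\|_{C^1(M;\mathbb R^q)}<\delta .\tag{3.1}
$$

*The point $\xi$ is displayed by the phases of $q$ designated units: $|w_{j_i}-w^0(\eta\xi_i)|<\delta\eta$ for $i=1,\dots,q$.*

**Corollary 3.2.** *Under (H1) and (H2), each of the following occurs for some arrangement.*

1. *There are at least $K$ asymptotically stable periodic solutions, for any prescribed $K$.*
2. *There is an attracting invariant manifold on which every orbit has a positive Lyapunov exponent.*
3. *After a slowing of time, the return map follows a prescribed wired network $\dot\xi=-\xi+A\tanh\xi$, with any real matrix $A$, to any accuracy, for a given bounded set of initial data and a given finite time.*

*Proof.* For (1), take a field on the circle with $K$ hyperbolic sinks. For (2), take an Anosov field. By (3.1), $\mathcal P^{\lfloor1/h\rfloor}$ is $C^1$-close to its time-one map, so it retains an invariant, uniformly expanded cone field. For (3), cut off the field outside a large ball, place it on a torus, and use the convergence of Euler's method. ∎

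### 3.1 Persistence of attracting manifolds

Let $P$ be a map on an open subset of a Hilbert space or manifold. Suppose that it restricts to a diffeomorphism of a compact manifold $\mathcal N$ without boundary. Let $\mathsf m_n(x)$ be the smaller of $1$ and the least expansion factor of $DP^n$ on $T_x\mathcal N$. We call $\mathcal N$ *$p$-normally attracting* if the map induced by $DP^n(x)$ on the quotient by $T\mathcal N$ has norm at most $C\varrho^n\mathsf m_n(x)^p$, for some $\varrho<1$. We omit $p$ when $p=1$. For a flow we use its time-one map.

We use the classical persistence theorem [12, 13] with $p=1,2$.

**(P)** Let $P$ and $\mathcal N$ be $C^p$, with $\mathcal N$ $p$-normally attracting. Every map $P'$ sufficiently $C^p$-close to $P$ has a $p$-normally attracting invariant manifold $\mathcal N'$, and $\mathcal N'\to\mathcal N$ in $C^p$ as $P'\to P$. It attracts a fixed neighborhood of $\mathcal N$ exponentially and contains every invariant subset of that neighborhood.

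**Lemma 3.3.** *(a) A manifold that is normally attracting inside a normally attracting manifold is normally attracting in the whole space.*

*(b) Let $\mathcal N$ be normally attracting for a smooth finite-dimensional vector field $\mathcal Y$. If $P_h=\mathrm{id}+h(\mathcal Y+o(1))$ in $C^1$ near $\mathcal N$ as $h\downarrow0$, then $P_h$ has a normally attracting invariant manifold that tends to $\mathcal N$ in $C^1$.*

*Proof.* (a) The derivative on the normal quotient of the inner manifold is block triangular, and both diagonal blocks satisfy the required bound. Since $\mathsf m_n$ is supermultiplicative along orbits, the off-diagonal block satisfies it with an extra factor $n$. This factor is absorbed by increasing $\varrho$.

(b) By Gronwall's inequality, $P_h^{\lfloor1/h\rfloor}$ tends in $C^1$ to the time-one map of $\mathcal Y$. Apply (P) to this iterate to obtain $\mathcal N_h$. The sets $P_h^{\pm1}(\mathcal N_h)$ are nearby and invariant under the same iterate. Both therefore lie in $\mathcal N_h$, so $P_h(\mathcal N_h)=\mathcal N_h$. ∎

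### 3.2 Phase networks on a grid

The arrangements that we construct will reduce to networks of the form

$$
\dot\Theta_k=I_k+\sum_{l\sim k}\nu_{kl}\,e^{\beta\alpha_{kl}}\sin(\Theta_l-\Theta_k+\alpha_{kl}),\qquad k\in\Lambda .\tag{3.2}
$$

Here $\Lambda\subset\mathbb Z^2$ is finite, and the sum runs over all lattice neighbors of $k$ in $\Lambda$. The factor $\nu_{kl}$ is $1$ on horizontal edges and $\nu$ on vertical edges. The constants $\beta,\nu>0$ are given. We may choose $\Lambda$, the numbers $I_k$, and one real number $\alpha_{kl}=\alpha_{lk}$ for each edge. Phases are taken modulo a common shift.

**Proposition 3.4 (Grid networks).** *For any $\beta,\nu>0$ and any $M,X,\delta$ as above, some network (3.2) has a normally attracting invariant manifold with the following property. For certain vertices labeled $0,\dots,q$ and some $\eta,\epsilon>0$, the coordinates $(\Theta_i-\Theta_0)/\eta$ map this manifold to within $\delta$ of $M$. Composing with the nearest-point projection gives a diffeomorphism onto $M$, which carries the vector field to $\epsilon(X+E)$ with $\|E\|_{C^1}<\delta$.*

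*Proof.* We build an analog computer in the manner of Shannon [14].

*Step 1: a polynomial target.* Let $\pi_M$ be the nearest-point projection. For large $C$, the manifold $M$ is normally attracting for the field $X(\pi_M\xi)-C(\xi-\pi_M\xi)$. Approximate this field in $C^1$ near $M$ by a polynomial field $Q$. By (P), $Q$ has a normally attracting manifold close to $M$, with dynamics as close to $X$ as we wish.

*Step 2: two kinds of edges.* Write $\Theta_k=\Theta_k^*+\eta y_k$, and use $I_k$ to cancel the terms that are present at $y=0$. Consider an edge $kl$ with parameter $\alpha$ and offset $\Delta=\Theta_l^*-\Theta_k^*$. As $\eta\to0$, its contributions to $\dot y_k$ and $\dot y_l$ tend to

$$
\nu_{kl}e^{\beta\alpha}\cos(\alpha+\Delta)\,(y_l-y_k)\qquad\text{and}\qquad\nu_{kl}e^{\beta\alpha}\cos(\alpha-\Delta)\,(y_k-y_l).
$$

For $\Delta=\alpha-\pi/2$ the second vanishes. We obtain a *one-way edge* from $l$ to $k$, with weight $\nu_{kl}e^{\beta\alpha}\sin2\alpha$. This weight takes every real value. Moreover, every offset in $(-\pi/2,0)$ is attained with a positive weight.

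Alternatively, take $\Delta=0$, $\alpha\in-\pi/2+2\pi\mathbb N$ and $\eta=2e^{-\beta\alpha}$. The contribution to each endpoint is then

$$
2\nu_{kl}\eta^{-2}\big(1-\cos\eta(y_l-y_k)\big)\longrightarrow\nu_{kl}(y_l-y_k)^2\qquad(\alpha\to\infty).
$$

We call this a *quadratic edge*. All quadratic edges will share the same $\alpha$. Both limits hold in $C^1$ on bounded sets.

*Step 3: gates.* In the limit system, these edges give three gates with inputs $p,p'$ and output $y$.

- A *copy gate* is $\dot y=\lambda(p-y)$, with any $\lambda>0$.
- An *affine gate* is $\dot y=t(p-y)+(1-t)(p'-y)$, with any $t\in\mathbb R$. Its equilibrium is $tp+(1-t)p'$.
- A *square gate* has two vertices joined by a quadratic edge with coefficient $\nu'\in\{1,\nu\}$:
$$\dot y=p-y+\nu'(y-y')^2,\qquad\dot y'=p'-y'+\nu'(y-y')^2 .$$
Its only equilibrium has $y-y'=p-p'$ and $y=p+\nu'(p-p')^2$. In the variables $(y-y',y)$ the linearization is triangular with diagonal $(-1,-1)$.

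Take *register* vertices $0,\dots,q$. Vertex $0$ has no input, so $\dot y_0=0$. Put $\xi_i=y_i-y_0$, and represent any number $s$ by the signal $y_0+s$. Affine gates that use $y_0$ give scalar multiples and sums. A square gate with $p=y_0$, followed by multiplication by $1/\nu'$, gives squares, and hence products. So an acyclic circuit has the equilibrium outputs

$$p_i=y_i+Q_i(\xi)-Q_i(0),\qquad i=1,\dots,q.$$

Using copy gates, we arrange that each vertex has at most two outgoing wires. Feed $p_i$ to register $i$ with weight $\epsilon$, and add $\eta\epsilon Q_i(0)$ to $I_i$. Then

$$\dot\xi_i=\epsilon\,\big(p_i-y_i+Q_i(0)\big).\tag{3.3}$$

*Step 4: drawing the circuit in the grid.* Draw the registers in a row, the circuit below them with all wires running downward, and the outputs in order at the bottom. The feedback wires can then return around one side without crossing anything.

We remove the remaining crossings by a linear version of the crossover used for Boolean circuits [15]. Where $p$ on the left crosses $p'$ on the right, copy both signals and compute $\bar p=(p+p')/2$ between them. Then compute $2\bar p-p=p'$ on the left and $2\bar p-p'=p$ on the right. This replacement is planar and runs downward, so the gates remain acyclic.

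The graph is now planar with degree at most four. Every such graph can be drawn in $\mathbb Z^2$ with its edges as internally disjoint lattice paths [16]. Magnify the drawing by a factor of eight, and let $\Lambda$ be its set of lattice points. Two points of $\Lambda$ are now lattice neighbors only if they are consecutive on a wire.

Make the interior points of the wires copy gates, with one exception: the last interior point on the second input wire of a square gate is its vertex $y'$. The drawing determines each $\nu'$, and we now set the multipliers $1/\nu'$.

Put $\Theta^*=0$ at the ends of all wires. On each wire, at most the last two edges have prescribed parameters. At least six others need only a positive weight, so each of their offsets is free in $(-\pi/2,0)$. We can therefore make the offsets along the wire sum to zero modulo $2\pi$. This defines $\Theta^*$ on all of $\Lambda$.

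We do this first for $\epsilon=1$. Subtracting $2\pi n$ from $\alpha$ on the edges entering the registers then gives $\epsilon=e^{-2\pi\beta n}$ and changes nothing else.

*Step 5: the limits.* For frozen registers the gates have a unique equilibrium, which is polynomial in $\xi$. Its linearization is block triangular with negative eigenvalues. By Fenichel's theorem [17], such a graph of stable equilibria over a compact ball perturbs to a locally invariant graph that is $O(\epsilon)$-close in $C^1$ and attracts at a rate independent of $\epsilon$. On that graph, (3.3) reads $\dot\xi=\epsilon(Q(\xi)+O(\epsilon))$ in $C^1$.

For small $\epsilon$, (P) gives a normally attracting copy of $M$ inside the graph. It is normally attracting in the whole space because its tangential rates are $O(\epsilon)$. Fix $\epsilon$, take $\eta$ small, and apply (P) once more. ∎

### 3.3 Reduction to phases

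Let $\zeta_n=\sqrt{\sigma+in\omega}$. The decaying fundamental solution of $\zeta_n^2-\Delta$ is

$$G_n(x)=\frac{K_0(\zeta_n|x|)}{2\pi}\quad(d=2),\qquad G_n(x)=\frac{e^{-\zeta_n|x|}}{4\pi|x|}\quad(d=3).$$

We also write $G_n(r)$ for its value at $|x|=r$. The decay rate $\operatorname{Re}\zeta_n$ increases strictly with $|n|$ and grows like $|n|^{1/2}$. In particular, $\zeta_1=a+ib$ with $a>\sqrt\sigma$ and $b>0$. A superscript $\Omega$ means that $\omega$ is replaced by a nearby frequency $\Omega$.

Let the unit lie in $\{|x|<r_0\}$, and put $\mathcal B=\{|x|<4r_0\}$. For $i=1,2,3$, let $\chi_i$ be a smooth radial function equal to $1$ for $|x|\le ir_0$ and to $0$ for $|x|\ge(i+1)r_0$. Write $[\Delta,\chi]v=2\nabla\chi\cdot\nabla v+v\Delta\chi$. As Appendix A shows, an incoming field $v$ acts on a unit through the bulk source $\mathcal Cv=-[\Delta,\chi_2]v$.

By (H2), some $z_i$ has nonzero mean $z_{i,0}$. Put $\mathbf e_*=\mathbf e_i/z_{i,0}$. We measure the effect of $v$ by the constant withdrawal of transmitter that would hold the unit at frequency $\Omega$. This withdrawal is a device of the proof and is absent from the final arrangement.

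**Lemma 3.5 (Response of one unit).** *For $(v,\Omega)$ near $(0,\omega)$ in $H^3(\mathbb T;H^1(\mathcal B))\times\mathbb R$, the problem*

$$
\Omega\,\partial_\tau W=-\mathcal AW+\big(\mathcal Cv,\ f(w)-\mathcal H\mathbf e_*\big),\qquad\ell(w(0))=0,\tag{3.4}
$$

*has a unique $2\pi$-periodic solution $(W,\mathcal H)$ near $(W^0,0)$. It depends smoothly on $(v,\Omega)$, and*

$$
\mathcal H(v,\Omega)=\omega-\Omega+\langle Y,\mathcal Cv\rangle+O\big(\|v\|^2+|\Omega-\omega|^2\big).\tag{3.5}
$$

*Outside $\mathcal B$ we have $U=\sum_ne^{in\tau}G_n^\Omega*g_n$, where $g=g(v,\Omega)=[\Delta,\chi_3]U$.*

*Proof.* Let $\mathcal X$ be the weighted space $L^2\times\mathbb R^m$. We seek $W$ in $H^4(\mathbb T;\mathcal X)\cap H^3(\mathbb T;D(\mathcal A))$. The nonlinearity is smooth there because it acts only on $w$.

If $\Pi$ is the projection onto $w$, then $\mathcal A+\Pi$ is positive definite. By Fourier series, $\omega\partial_\tau+\mathcal A+\Pi$ is an isomorphism onto $H^3(\mathbb T;\mathcal X)$, also with the small weight. The linearization of (3.4) in $W$ differs from it by a compact operator, so it is Fredholm of index zero. By (H1), its kernel is spanned by $\partial_\tau W^0$ and its range is the annihilator of $Z$.

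The condition on $\ell$ removes the kernel, and $\langle z,\mathbf e_*\rangle=1$ completes the range. The implicit function theorem therefore applies. Pairing (3.4) with $Z$ gives (3.5). Finally, $(1-\chi_3)U$ solves the periodic bulk equation on all of $\mathbb R^d$ with source $g$. ∎

Now give the units of an arrangement phases $\phi\in\mathbb T^N$. The $n$th harmonic travels from unit $j'$ to unit $j$ through the operator

$$
(\mathcal K^n_{jj'}g)(\tau,x)=e^{in(\tau+\phi_{j'}-\phi_j)}\int G_n^\Omega\big(x_j+\varsigma_jx-x_{j'}-\varsigma_{j'}x'\big)\,g_n(x')\,dx' ,
$$

which maps $L^2(\mathbb T\times\mathcal B)$ to $H^3(\mathbb T;H^1(\mathcal B))$. For large $r=|x_j-x_{j'}|$, the formulas for $G_n$ give

$$
\|\mathcal K^n_{jj'}\|\le C(1+|n|)^4\,r^{(1-d)/2}\,e^{-(r-8r_0)\operatorname{Re}\zeta_n^\Omega}.\tag{3.6}
$$

Each derivative in $\phi$ costs one more factor $|n|$. When the units are far apart, the contraction principle therefore gives a unique small solution of

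$$
v_j=\sum_{j'\ne j}\sum_{n\in\mathbb Z}\mathcal K^n_{jj'}\,g(v_{j'},\Omega),\qquad j=1,\dots,N.\tag{3.7}
$$

It is smooth in $\phi$ and in the positions. Define $F_j(\phi)=\mathcal H(v_j,\Omega)$. This function is invariant under a common shift of the phases.

**Proposition 3.6 (Phase reduction with relative error).** *Fix $N$. Let the least distance between units tend to infinity, and let $\Omega\to\omega$. Then $\mathcal P$ has a normally attracting invariant torus, with coordinates $\phi\in\mathbb T^N$ modulo common shifts, on which $w_j=w^0(\phi_j-\phi_1)+o(1)$ and*

$$
\mathcal P(\phi)=\phi+T\big(\mathrm{Id}+\mathcal E(\phi)\big)F(\phi),\qquad\|\mathcal E\|_{C^1}\to0.\tag{3.8}
$$

The proof is in Appendix A. Because the error in (3.8) is a multiple of $F$, any cancellation in $F$ is inherited by the true dynamics.

To evaluate $F$, let $g_n=[\Delta,\chi_3]U_n$ and $g_n^*=[\Delta,\chi_1]Y_n$ now refer to the isolated unit, and set

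$$
A_n^{jj'}=\iint g_n^*(x)\,G_n\big(x_j+\varsigma_jx-x_{j'}-\varsigma_{j'}x'\big)\,g_n(x')\,dx\,dx' .
$$

For a set $\mathcal S$ of triples $(j,j',n)$ that is symmetric under $n\mapsto-n$, let $F^{\mathcal S}$ be the function obtained by keeping only these terms in (3.7).

**Lemma 3.7 (Adding interactions).** *Let $s\to\infty$. Suppose that all distances between units lie in $[s/2,Cs]$ and that $\Omega-\omega$ is exponentially small in $s$. For $\mathcal S'\subset\mathcal S$, let $\mathsf e$ be the largest value of $|G_{\min(|n|,1)}(x_j-x_{j'})|$ on $\mathcal S\setminus\mathcal S'$. Then, for some $c_0>0$ and in $C^1(\mathbb T^N)$,*

$$
F_j^{\mathcal S}-F_j^{\mathcal S'}=\sum_{\substack{(j,j',n)\in\mathcal S\setminus\mathcal S'\\|n|\le1}}A_n^{jj'}e^{in(\phi_{j'}-\phi_j)}+O(\mathsf e\,e^{-c_0s}).
$$

*Proof.* Let $\mathcal K'$ and $\mathcal K''$ collect the terms in $\mathcal S'$ and in $\mathcal S\setminus\mathcal S'$. Solve (3.7) with $\mathcal K_t=\mathcal K'+t\mathcal K''$ for $0\le t\le1$. Differentiation gives

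$$
\partial_tF=D\mathcal H(v,\Omega)\,\big(\mathrm{Id}-\mathcal K_tDg(v,\Omega)\big)^{-1}\,\mathcal K''g(v,\Omega).
$$

By (3.6), $\mathcal K''=O(\mathsf e)$ in $C^1(\mathbb T^N)$, while $\mathcal K_t$ and $v$ are exponentially small in the same norm. Thus $\partial_tF=D\mathcal H(0,\omega)\mathcal K''g(0,\omega)$ up to the stated error. The same error covers the terms with $|n|\ge2$ and the replacement of $G_{\pm1}^\Omega$ by $G_{\pm1}$.

It remains to evaluate $\langle Y,\mathcal Cv\rangle$. If $(\zeta_n^2-\Delta)v_n=0$ in $\mathcal B$, then $\mathcal Cv_n=(\zeta_n^2-\Delta)(\chi_2v_n)$. On the support of this function, $Y_n=G_n*g_n^*$. Hence

$$\int Y_n\,\mathcal Cv_n=\int g_n^*\chi_2v_n=\int g_n^*v_n,$$

which gives the coefficient $A_n^{jj'}$. ∎

Only units of opposite signs will interact at leading order. Let $\mathbf r$ point from a unit with sign $+$ to a unit with sign $-$. Since $G_n$ is even, the coefficients in the two directions are both equal to

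$$A_n(\mathbf r)=\iint g_n^*(x)\,G_n(\mathbf r-x-x')\,g_n(x')\,dx\,dx'.$$

**Lemma 3.8 (Far field).** *For $n=0,1$ there is a real-analytic function $\Gamma_n\not\equiv0$ on the unit sphere such that*

$$
A_n(\mathbf r)=G_n(\mathbf r)\big(\Gamma_n(\mathbf r/|\mathbf r|)+O(1/|\mathbf r|)\big).\tag{3.9}
$$

*Proof.* The large-distance expansion of $G_n$ gives (3.9) with

$$\Gamma_n(e)=\int e^{\zeta_ne\cdot x}g_n\,dx\ \int e^{\zeta_ne\cdot x}g_n^*\,dx.$$

Suppose that the first factor vanishes for all $e$. Integrating against spherical harmonics shows that every multipole coefficient of $G_n*g_n$ is zero. Then $U_n$ vanishes outside a ball, and by analyticity it vanishes throughout the connected bulk. The boundary condition forces the $n$th coefficient of every $u_i^0$ to vanish, contrary to (H2). The same argument applies to $Y_n$ and the second factor. A product of two nonzero analytic functions on a connected sphere is nonzero. ∎

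### 3.4 Pairs of units and proof of Theorem 3.1

*Step 1: scales.* By Lemma 3.8 we can choose orthonormal vectors $e_1,e_2$ such that, with $e=(e_1+e_2)/\sqrt2$,

$$\Gamma_1(e_1)\,\Gamma_1(e_2)\,\Gamma_1(-e)\,\Gamma_0(-e)\ne0 .$$

Put $L=2a/\sqrt\sigma>2$. Along each of the directions $e_1,e_2,-e$, the argument of $A_1$ is $-b|\mathbf r|+\text{const}+o(1)$. We can therefore choose a sequence $s\to\infty$ and lengths $R_1,R_2=Ls+O(1)$ for which

$$\mu=2iA_1(-se),\qquad\mu'=2iA_1(R_1e_1),\qquad\mu''=2iA_1(R_2e_2)$$

are positive. Along a subsequence, $\mu''/\mu'$ tends to some $\nu\in(0,\infty)$. We have

$$\mu'=o(\mu),\qquad G_0(Ls)=o(\mu),\qquad\mu=o(G_0(s)/s).\tag{3.10}$$

Apply Proposition 3.4 with this $\nu$, with $\beta=a/b$, and with a tolerance much smaller than $\delta$. The resulting network is fixed from now on.

*Step 2: positions.* For $k=(k_1,k_2)\in\Lambda$, let $\rho_k^1$ be the sum of $-\alpha/b$ over the horizontal edges to the left of $k$ in its row. Define $\rho_k^2$ in the same way from the vertical edges below $k$. Place two units $k+$ and $k-$, with the corresponding signs, at

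$$
x_{k\pm}=\sum_{i=1,2}\big(k_i(R_ie_i+se)+\rho_k^ie_i\big)\pm\tfrac12s_ke,\qquad|s_k-s|\le s^{-1/2}.
$$

The gaps $s_k$ will be chosen in Step 4, and all estimates are uniform in them.

If $l$ is the next vertex after $k$ in direction $i$, then $x_{l-}-x_{k+}$ has length $R_i-\alpha_{kl}/b+o(1)$ and direction $e_i+o(1)$. By (3.9),

$$2iA_1(x_{l-}-x_{k+})=\mu'\big(\nu_{kl}e^{\beta\alpha_{kl}+i\alpha_{kl}}+o(1)\big).\tag{3.11}$$

These are the closest contacts between different pairs. Indeed, the vector from a unit of pair $k$ to a unit of pair $k+m$ is $s\,(L(m_1e_1+m_2e_2)+te)+O(1)$, where $t-m_1-m_2\in\{-1,0,1\}$. Since $t(m_1+m_2)\ge0$, the squared length of the vector multiplying $s$ is at least $L^2|m|^2+t^2$. For $m\neq0$ this is at least $L^2+1$, unless $|m|=1$ and $t=0$, which is the case (3.11).

*Step 3: three levels of interaction.* Set $\Omega=\omega+A_0(-se)$ and $\psi_k=\phi_{k+}-\phi_{k-}$. We apply Lemma 3.7 three times.

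First keep only the harmonic $n=0$ within each pair. The resulting function does not depend on $\phi$. It takes the same value $D_k$ on $k+$ and $k-$, because the two equations (3.7) are symmetric and their small solution is unique. By (3.5), Lemma 3.7 and (3.9),

$$
D_k=G_0(s)\Big(-\sqrt\sigma\,\Gamma_0(-e)\,(s_k-s)+O(1/s)\Big).\tag{3.12}
$$

Next add all other harmonics within pairs, and the harmonic $n=0$ between different pairs. Call the result $F^\circ$. The operators kept so far depend on $\phi$ only through $\psi$, so $F^\circ$ is *exactly* a function of $\psi$. Using (3.10) and $2\operatorname{Re}(Ae^{i\varphi})=\operatorname{Im}(2iAe^{i\varphi})$, we obtain

$$F^\circ_{k\pm}(\psi)=D_k\mp\mu\sin\psi_k+o(\mu)\quad\text{in }C^1.\tag{3.13}$$

Finally add the remaining terms. By Step 2,

$$F_{k\pm}(\phi)=F^\circ_{k\pm}(\psi)+\mu'\big(\Phi_{k\pm}(\phi)+o(1)\big)\quad\text{in }C^1,\tag{3.14}$$

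where

$$\Phi_{k\pm}=\sum_l\nu_{kl}e^{\beta\alpha_{kl}}\sin(\phi_{l\mp}-\phi_{k\pm}+\alpha_{kl})$$

and the sum is over those of $l=k\pm(1,0)$ and $l=k\pm(0,1)$ that belong to $\Lambda$.

*Step 4: choosing the gaps.* By (3.13), the equations $F^\circ_{k+}=F^\circ_{k-}$ have a unique solution $\psi^*$ near zero. It tends to zero and depends continuously on the gaps. Consider the functions

$$F^\circ_{k+}(\psi^*)-\tfrac12\mu'I_k=D_k+o(\mu),\qquad k\in\Lambda .$$

By (3.10) and (3.12), the $k$th function has opposite signs on the faces $s_k=s\pm s^{-1/2}$ of the cube of gaps. The Poincaré–Miranda theorem gives gaps for which

$$F^\circ_{k+}(\psi^*)=F^\circ_{k-}(\psi^*)=\tfrac12\mu'I_k\qquad\text{for all }k.\tag{3.15}$$

This choice cancels the detuning and also supplies the frequencies required in (3.2).

*Step 5: the invariant manifold.* Write $\phi_{k\pm}=\Theta_k\pm\psi_k/2$ and $\psi=\psi^*+(\mu'/\mu)\tilde\psi$. Equations (3.13)–(3.15) give

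$$
F_{k\pm}=\mu'\Big(\tfrac12I_k\mp\tilde\psi_k+\Phi_{k\pm}(\Theta)+o(1)\Big)\tag{3.16}
$$

in $C^1$ with respect to $(\Theta,\tilde\psi)$, for bounded $\tilde\psi$. Here $\Phi_{k\pm}(\Theta)$ is the value at $\psi=0$. In particular, the term $\mathcal EF$ in (3.8) is $o(\mu')$ in the same norm. The return map on the torus is therefore

$$
\begin{aligned}
\Theta_k&\mapsto\Theta_k+\tfrac12T\mu'\big(I_k+\Phi_{k+}+\Phi_{k-}+o(1)\big),\\
\tilde\psi_k&\mapsto\tilde\psi_k+T\mu\big(-2\tilde\psi_k+\Phi_{k+}-\Phi_{k-}+o(1)\big).
\end{aligned}
$$

Apply Lemma 3.3(b) with step $T\mu$. The limiting field leaves $\Theta$ fixed, so we obtain a normally attracting invariant graph that tends in $C^1$ to $\tilde\psi_k=(\Phi_{k+}-\Phi_{k-})/2$.

On this graph, the first line is an Euler step of size $h=T\mu'/2$ for (3.2), with an error $o(h)$ in $C^1$. A second application of Lemma 3.3(b) gives an invariant manifold that tends in $C^1$ to the one in Proposition 3.4. By Lemma 3.3(a), it is normally attracting for $\mathcal P$ in the full phase space.

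Take unit $1$ to be $0+$. The smooth coordinate map of Proposition 3.4 now gives (3.1) for large $s$, and the units $i+$ at the registers display $\xi$.

Finally, $F$ depends continuously on the positions in $C^1(\mathbb T^N)$. Sufficiently small changes of the positions, depending on $s$, therefore preserve (3.16). Step 5 used only (3.16) and Proposition 3.6, so the conclusion holds on an open set of positions. ∎

## 4 Application to serotonergic neurons

### 4.1 A pacemaker with serotonin feedback

We close the loop in the model of [1] with a phase oscillator of Winfree's type [18]. Each neuron has one compartment of radius $\varepsilon$, a state $w=(u,\vartheta)$, and the kinetics

$$
f(u,\vartheta)=\Big(-\frac{Vu}{K+u}+\mathcal R(\vartheta),\ \ \omega_0-\mathsf g\,S(\vartheta)\,u\Big),\qquad
\mathcal R(\vartheta)=r\sum_{l\in\mathbb Z}\delta_\theta\Big(\frac{\vartheta-2\pi l}{\omega_0}\Big).\tag{4.1}
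$$

Here $\delta_\theta$ is the centered Gaussian density with standard deviation $\theta$, and $S\ge0$ is a smooth sensitivity that is not identically zero. For $\mathsf g=0$ this is the periodic firing of [1]. For $\mathsf g>0$, local serotonin delays the next spike.

Let $y_n$ be defined by requiring that an amount $u=e^{in\omega_0t}$ in an isolated compartment produce the flux $-y_nu$. Note that $y_0>0$.

**Proposition 4.1.** *Suppose that*

$$
\min\Big\{e^{-\omega_0^2\theta^2/2},\ \frac{|S_1|}{S_0}\Big\}>\frac{V}{V+Ky_0},\tag{4.2}
$$

*where $S_n$ are the Fourier coefficients of $S$. Then (H1) and (H2) hold for all sufficiently small $\mathsf g\ne0$. For each such fixed $\mathsf g$, Theorem 3.1 applies to every target $(M,X,\delta)$.*

*Proof.* Extend the uptake term to $u<0$ as a smooth increasing function with bounded derivative. Take $\mathsf g=0$ first. By the trace inequality, the form (2.2) is coercive in $(U,u)$. The period map of the forced problem for $(U,u)$ is therefore a strict contraction in $L^2\times\mathbb R$, and so is its linearization. It preserves nonnegativity, so there is a periodic solution with $u^0\ge0$. Parabolic smoothing transfers the spectral bound to the form domain. The phase adds one simple multiplier $1$. Hence (H1) holds, and it persists for small $\mathsf g$, with smooth dependence of the orbit and of its adjoint.

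At $\mathsf g=0$ the adjoint has only a $\vartheta$-component, equal to $1$. Its $u$-component is thus $-\mathsf g\tilde z+O(\mathsf g^2)$. Here $\tilde z$ is the periodic solution of the time-reversed linear problem with source $S$ and uptake coefficient $VK/(K+u^0)^2$. The maximum principle gives $\tilde z\ge0$.

Both $(\varphi,\Sigma)=(u^0,\mathcal R)$ and $(\varphi,\Sigma)=(\tilde z,S)$ satisfy equations of the form

$$(in\omega_0+y_n)\varphi_n+(\rho\varphi)_n=\Sigma_n,\qquad\varphi\ge0,\quad0\le\rho(\tau)\le V/K .$$

The equation for $n=0$ gives $\varphi_0>0$ and $(\rho\varphi)_0\le V\Sigma_0/(V+Ky_0)$. If $\varphi_1=0$, then

$$|\Sigma_1|=|(\rho\varphi)_1|\le(\rho\varphi)_0\le\frac{V\,\Sigma_0}{V+Ky_0}.$$

This contradicts (4.2), because $|\mathcal R_1|/\mathcal R_0=e^{-\omega_0^2\theta^2/2}$. So (H2) holds for small $\mathsf g\neq0$. ∎

In two dimensions,

$$y_0=2\pi c\,\Big(\frac{K_0(x)}{xK_1(x)}+\frac1{d_1}\Big)^{-1},\qquad x=\varepsilon\sqrt\sigma .$$

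The values in [1] are $\sigma=0.04$, $\varepsilon=0.075$, $c=56.59$, $V=10.67$, $K=0.85$ and $\theta=0.03$, with time measured in units of $1/18.75$ s. They give $K_0(x)/(xK_1(x))\approx4.32$. For every $d_1\in[1,\infty]$ we then have $y_0>66$, and the right side of (4.2) is below $0.17$.

The Gaussian factor exceeds $0.8$ at all firing frequencies up to 64 Hz. The sensitivity $S=1-\cos\vartheta$ has $|S_1|/S_0=1/2$. Condition (4.2) therefore holds, with a wide margin, throughout the frequency range considered in [1].

### 4.2 Comparison to firing-rate feedback

Suppose instead that the spikes are replaced by their period average, and that this rate responds instantaneously to the serotonin on the fiber. Then $m=J$ and

$$f_i(u)=-\frac{Vu_i}{K+u_i}+\mathcal F(u_1+\dots+u_J)$$

for some smooth function $\mathcal F$. This field is a gradient, $f=\nabla\Psi$. Consequently (2.1) is the gradient flow of $\tfrac12\mathfrak a(W)-c\sum_j\Psi(w_j)$, and no arrangement has a nonconstant periodic or recurrent solution. The two ways of closing the loop thus have very different repertoires, although they use the same transmitter, uptake law and diffusion field.

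## 5 Discussion

Under (H1) and (H2), the lack of addressed synapses excludes no smooth dynamics on a closed manifold, up to an arbitrarily small $C^1$ error and a slowing of time. Directed and signed connections are not needed as ingredients, because the phase lag of diffusion supplies both. Within this class of models, a difference between wired and volume transmission has to be sought in resources such as speed, space and tolerance to noise.

The theorem also applies to cells that are quiescent in isolation, the usual setting of quorum sensing [2, 3], since the unit may be a whole cluster. For given kinetics, either no finite arrangement has an oscillation satisfying (H1) and (H2), or arrangements of the same cells approximate every such flow. In the second case no finite list of synchronous, antiphase and mixed-mode patterns can be complete.

The construction is expensive in all of these resources. The cells are many decay lengths apart, the step $h$ is exponentially small in their spacing, and the gaps require very fine tuning. Attraction is local, and we give no bound on the number of cells. Because the set of admissible positions is open, it has positive probability under any everywhere positive density for the $N$ positions, but this probability may be tiny. The theorem describes what the equations permit. It does not assert that brain tissue uses these arrangements.

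Several questions remain open. We do not know whether the result holds when neighboring cells must stay within a fixed distance, or when all cells lie in a single row, as in the first geometry of [1]. It would also be useful to know how much of the repertoire survives a given level of noise in the spike times.

## Appendix A Proof of Proposition 3.6

*Step 1: a fixed phase space.* Give each unit its own field $U_j$, defined outside its own compartments and weighted about its own center. Let $v_j$ be the restriction of $\sum_{j'\ne j}U_{j'}$ to the copy of $\mathcal B$ around unit $j$. In the coordinates of each unit, consider

$$
\dot W_j=-\mathcal AW_j+\big(\mathcal Cv_j,\ f(w_j)-\lambda_j\mathbf e_*\big),\qquad j=1,\dots,N,\tag{A.1}
$$

with small parameters $\lambda\in\mathbb R^N$. The phase space is the $N$-fold product of the phase space of one unit, so it does not depend on the positions. The coupling is a linear operator from weighted $H^1$ to weighted $L^2$. Its norm is $O(e^{-\gamma r_*})$, where $r_*$ is the least distance between units.

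Let $\chi^j$ be the copy of $\chi_2$ around unit $j$. Define a linear map $\mathcal J$ by keeping all $w_j$ and setting

$$U=\sum_j\Big(1-\sum_{j'\ne j}\chi^{j'}\Big)U_j=\sum_j\big(U_j-\chi^jv_j\big).$$

Near the compartments of unit $j$ we have $U=U_j$. Along solutions of (A.1), the operator $\mathcal L=\partial_t-\Delta+\sigma$ annihilates $v_j$ on the support of $\chi^j$. Hence $\mathcal L(\chi^jv_j)=\mathcal Cv_j=\mathcal LU_j$, and $\mathcal LU=0$. For $\lambda=0$, the map $\mathcal J$ therefore sends solutions of (A.1) to solutions of (2.1), and it intertwines their return maps.

The map $\mathcal J$ has a bounded right inverse. To construct one, split $U$ by a partition of unity whose $j$th member equals $1$ on the support of $\chi^j$.

*Step 2: invariant tori.* Without the coupling, unit $j$ has a stable cycle of frequency $\omega-\lambda_j+O(\lambda_j^2)$, by (3.5). The product of these cycles meets the section near $w_1=w^0(0)$ in a torus, on which the return map is a translation of the phases.

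Write $\lambda_j=\lambda_0\sin\vartheta_j$, with $\lambda_0$ small and with additional constant angles $\vartheta_j$. The tori then form one compact invariant manifold. Tangential derivatives and their inverses grow at most linearly, while normal derivatives decay exponentially by (H1). This manifold is thus $2$-normally attracting.

The return map depends smoothly on the coupling operator [11, Section 3.4]. For large $r_*$, (P) gives invariant tori for the coupled system, and they converge in $C^2$ jointly with the parameter $\lambda$.

Fix a smooth retraction $\pi$ onto the uncoupled torus with $\lambda=0$, and use it as a coordinate on all these tori. Denote the return map in this coordinate by $P_\lambda$. Let $\mathsf D$ be the projection of $\mathbb R^N$ onto its quotient by common shifts. Without the coupling,

$$P_0=\mathrm{id},\qquad\partial_\lambda P_\lambda\big|_{\lambda=0}=-T\mathsf D.\tag{A.2}$$

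Indeed, $\phi_j-\phi_1$ advances by $-T(\lambda_j-\lambda_1)+O(|\lambda|^2)$ per return. The $O(|\lambda|)$ change of coordinates affects this only at second order.

*Step 3: comparison with periodic solutions.* Normalize $\phi_1=0$, and let $v_j$ solve (3.7). By Lemma 3.5, the functions

$$W_j(t)=W(v_j,\Omega)(\Omega t+\phi_j)$$

form an exact periodic solution of (A.1) with $\lambda=F(\phi)$. Its initial point is a fixed point of the return map, and it is close to the uncoupled torus. By (P), it lies on the invariant torus for this value of $\lambda$. Let $\Xi(\phi)$ be its coordinate, so that

$$P_{F(\phi)}(\Xi(\phi))=\Xi(\phi).$$

By (3.6), $v_j\to0$ and $F\to0$ in $C^2(\mathbb T^N)$. The solution space of Lemma 3.5 embeds in $C^2(\mathbb T;D(\mathcal A))$, so $\Xi\to\mathrm{id}$ in $C^2$. In particular, $\Xi$ is a diffeomorphism. Now

$$
P_0(\Xi(\phi))-\Xi(\phi)=-\Big(\int_0^1\partial_\lambda P_{tF(\phi)}(\Xi(\phi))\,dt\Big)F(\phi)=:\mathsf M(\phi)F(\phi).
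$$

By Step 2 and (A.2), $\mathsf M\to T\mathsf D$ in $C^1$. Consequently

$$
\Xi^{-1}P_0\,\Xi(\phi)=\phi+\Big(\int_0^1D(\Xi^{-1})\big(\Xi+t\mathsf MF\big)\,dt\Big)\mathsf M\,F ,
$$

and the matrix multiplying $F$ tends to $T\mathsf D$ in $C^1$. This is (3.8) for the system (A.1) with $\lambda=0$.

*Step 4: return to the original system.* For a sufficiently large fixed $r_1$, restricting $U$ to $\{|x|<r_1\}$ and keeping $w$ still embeds the cycle $W^0$. Within distance $r_1$ of unit $j$, we have $\mathcal JW=W_j+o(1)$ in $C^1$ on the torus. Hence $\mathcal J$ embeds the torus, and the stated formula for $w_j$ holds. Since $\mathcal J$ intertwines the return maps and has a bounded right inverse, the bounds on the normal quotient pass to the image. The image is therefore a normally attracting invariant torus of (2.1), with the same return map. ∎
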